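\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathsf N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Large Deviations of Score Sequences and Extreme Scores in Tournaments with General Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ players who meet along the edges of a simple graph, with independent match results. We show that large deviations of averages of bounded performance measures are governed, at speed $n$, by the Bethe entropy, provided that each match has a small influence on its two players and the influences on each player have a bounded sum. Strengths and outcome laws may vary, and no expansion or girth assumption is made. For equally strong players on $d$-regular schedules with $d\to\infty$, the resulting formula for the Laplace transform holds for all bounded functions of the score, uniformly over all outcome laws. If, in addition, the outcome law is fixed, bounded and nondegenerate, we find the exponential rate of the lower tail of the winning score. For constant-sum matches and fixed $x>0$, the probability that nobody finishes more than $x$ standard deviations above the mean is
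$\bigl(\min_\tau e^{\tau^2/2}\Phi(x-\tau)+o(1)\bigr)^n$
on every such schedule. The same theorem extends the Riordan--Selby formula for the maximum degree of a random graph to all regular host graphs of growing degree.
\end{abstract}

\noindent{\it Keywords: Bethe entropy, large deviations, maximum degree, order statistics, paired comparisons}

\noindent{\it MSC2020: 60F10; 05C20; 60C05; 62G32}

\section{Introduction and Background}

The scores in a round-robin tournament are sums of independent match results, but each result enters two scores. MacMahon \cite{MacMahon} computed their joint law for small numbers of players, and later work has been mainly asymptotic. Huber \cite{Huber} located the maximal score in the classical model. Malinovsky \cite{M} considered equally strong players with outcomes in a countable subset of $[0,1]$. He proved, with a rate, that the number of normalized scores above a level near $\sqrt{2\log n}$ is asymptotically Poisson. Independent scores have the same limit. So do the degrees of a random graph \cite{Bollobas}, although, as is pointed out in \cite{M}, their dependence has the opposite sign.

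Only a few players reach such levels. Dependence matters much more for an event that constrains the whole field, such as the event that the winner finishes at most $x$ standard deviations above the mean, with $x$ fixed. This event has exponentially small probability, far below the error of the Poisson approximation. Negative association \cite{MR} gives the upper bound $(\Phi(x)+o(1))^n$, but we shall see that this has the wrong base.

Probabilities of this order are known in models that can be enumerated. Riordan and Selby \cite{RS} found the exponential rate of the lower tail of the maximum degree in $G(n,p)$ for fixed $p$. For example, all degrees are at most $np$ with probability $(0.6102\ldots+o(1))^n$; see \cite{MWW} for a refinement. For wins and losses only, tournaments with prescribed scores are counted in \cite{MW}. Orientations with prescribed scores are counted in \cite{IIM}, for graphs with strong mixing properties and degrees at least $n^{1/3+\varepsilon}$. For sparse random graphs, large deviation principles for degrees and neighborhoods are proved in \cite{DM,BC}.

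Two general theories lie nearby. Nonlinear large deviation theory \cite{CD} optimizes over product measures. This is insufficient at speed $n$, because for bounded outcomes a product change of measure of cost $O(n)$ merely translates the limiting normal law of a typical score. The Bethe approximation \cite{YFW} allows a richer class of trial laws. Its usual justification, however, requires locally tree-like graphs and further conditions on correlations \cite{DMS,BCO}, whereas a round-robin schedule contains every possible short cycle.

In this paper, we prove that the Bethe approximation is asymptotically exact on every simple graph, provided that single matches have small influence and each player's influences have a bounded sum. Thus a large deviation problem for the whole tournament reduces to an optimization over the records of individual players. For equally strong players on regular schedules of growing degree, we remove the influence condition for Laplace transforms, and we determine the lower tail of the winning score for bounded outcomes. The latter depends only on the correlation between the two rewards in a match. Tournaments and random graphs are the two endpoints of one formula.

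Two ideas in the proof come from elsewhere. The upper bound conditions on a few players to remove correlations. This is the pinning method of \cite{Montanari,RT}, applied to mean-field bounds in \cite{JKR}. The lower bound adapts the entropy hierarchy of Lacker \cite{Lacker}, and its percolation representation by Lacker, Yeung and Zhou \cite{LYZ}, from interacting diffusions to a tournament played one match at a time.

Section~2 introduces the models, Section~3 states the results, and Section~4 gives numerical values. The proofs are in Section~5, with supporting statements proved in Appendices~A--E.

\section{Model and Additional Notation}

\noindent{\bf Model $M_G$.}
The schedule is a simple graph $G=(V,E)$ on $n$ vertices. The results $\xi_e$, $e\in E$, are independent, with arbitrary laws $\mu_e$ on arbitrary measurable spaces. Repeated games between two players count as one match. Let $E(v)$ be the set of matches of $v$, and put
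$$E(U)=\bigcup_{v\in U}E(v),\qquad \mu_v=\bigotimes_{e\in E(v)}\mu_e,\qquad \mu=\bigotimes_{e\in E}\mu_e .$$
The \emph{performance} $f_v$ of player $v$ is a measurable function of $\xi_{E(v)}$ with values in the Euclidean unit ball of $\R^\ell$. We write $\bar f=n^{-1}\sum_vf_v$.

\medskip
\noindent{\bf Condition $(K,\delta)$.}
There are numbers $0\le w_e\le\delta$, with $\sum_{e\in E(v)}w_e\le K$ for every $v$, such that
$$\int\Bigl|f_v-\int f_v\,d\mu_e\Bigr|^2d\mu_e\le w_e$$
for every $v$, every $e\in E(v)$, and all values of the other results.

\medskip
For example, let $X_{vu}$ be the reward of $v$ against $u$, and let $s_v=\sum_{u\sim v}X_{vu}$ be the score of $v$. If $f_v$ is a $1$-Lipschitz function of $s_v/b$, the integral above is at most $\inf_c\E\min\{4,(X_{vu}-c)^2/b^2\}$. The condition is then the usual negligibility assumption for triangular arrays. It allows unequal strengths, rare decisive games and heavy tails.

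Write $D(\cdot\|\cdot)$ for relative entropy. A family $Q=(Q_v)_{v\in V}$ of laws of the records $\xi_{E(v)}$ is \emph{consistent} if, for each $e=uv$, the laws $Q_u$ and $Q_v$ give $\xi_e$ the same law $Q_e$. Such a family need not come from a law of the whole tournament. Put $\bar f_Q=n^{-1}\sum_v\E_{Q_v}f_v$, and define the \emph{Bethe entropy}
\begin{equation}\label{eq:I}
\I(Q)=\sum_vD\Bigl(Q_v\Big\|\bigotimes_{e\in E(v)}Q_e\Bigr)+\sum_eD(Q_e\|\mu_e).
\end{equation}
When finite, it equals $\sum_vD(Q_v\|\mu_v)-\sum_eD(Q_e\|\mu_e)$.

\medskip
\noindent{\bf Model $M_d$ (equally strong players).}
The graph $G$ is $d$-regular. The results are the pairs $(X_{uv},X_{vu})$, and they have a common law $\mu_0$ on $\R^2$ that is invariant under exchanging the coordinates. When the rewards have finite positive variance, put
$$\rho=\mathrm{Corr}(X_{uv},X_{vu}),\qquad s_v^\star=\frac{s_v-\E s_v}{\sqrt{\mathrm{Var}(s_v)}},$$
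and let $s^\star_{(1)}\le\dots\le s^\star_{(n)}$ be the order statistics. Constant-sum matches, including those of \cite{M}, have $\rho=-1$. Degrees in a random subgraph of $G$ have $\rho=1$.

\medskip
Let $\N$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $x\in\R$, with $x>0$ if $\rho=-1$, define $\tau=\tau_\rho(x)$ and $\Lambda_\rho(x)$ by
\begin{equation}\label{eq:tau}
\tau=\frac{\varphi(x+\rho\tau)}{\Phi(x+\rho\tau)},\qquad
\Lambda_\rho(x)=\log\Phi(x+\rho\tau)-\frac{\rho\tau^2}{2}.
\end{equation}
Since $-1<(\varphi/\Phi)'<0$, the difference between the two sides of the first equation is strictly increasing in $\tau$. It is negative at $0$. Its limit at infinity is $\infty$ if $\rho>-1$, and $x$ if $\rho=-1$. Hence $\tau$ exists and is unique, and $\Lambda_\rho$ is continuous.

\section{Main Results}

\begin{thm}\label{thm:main}
In Model $M_G$, assume Condition $(K,\delta)$ with $\delta\ge1/n$. For every $B$-Lipschitz function $F:\R^\ell\to\R$,
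\begin{equation}\label{eq:main}
\left|\frac1n\log\E e^{nF(\bar f)}-\sup_Q\Bigl\{F(\bar f_Q)-\frac{\I(Q)}n\Bigr\}\right|\le C\delta^{1/8},
\end{equation}
where $Q$ ranges over consistent families and $C$ depends only on $B$ and $K$.
\end{thm}

For a nonempty Borel set $A\subset\R^\ell$, let $A^\eta$ be its open $\eta$-neighborhood, and put $\mathcal J(A)=\inf\{\I(Q)/n:\bar f_Q\in A\}$. Taking $F=-L\min\{1,\mathrm{dist}(\cdot,A)/\eta\}$ gives the following large deviation bounds.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, for all $L,\eta>0$,
\begin{align*}
\mP(\bar f\in A)&\le\exp\bigl\{-n\min(\mathcal J(A^\eta),L)+Cn\delta^{1/8}\bigr\},\\
\mP(\bar f\in A^\eta)&\ge\exp\bigl\{-n\mathcal J(A)-Cn\delta^{1/8}\bigr\}-e^{-nL},
\end{align*}
where $C$ depends only on $K$ and $L/\eta$.
\end{cor}

When the coordinates of $f_v$ are test functions of $s_v$, these are bounds for the empirical distribution of the score sequence.

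The smallness of $\delta$ cannot be dropped. Let $G$ be a disjoint union of triangles, let the results be fair signs, let $f_v$ be the product of the two signs at $v$, and let $F(y)=By$. The difference in \eqref{eq:main} is then $\frac13\log(1+\tanh^3B)$.

For equally strong players, symmetry can replace the influence condition. For a bounded measurable $f:\R\to\R$, define
\begin{align*}
\V_G(f)&=\frac1n\sup_Q\Bigl\{\sum_v\E_{Q_v}f(s_v)-\I(Q)\Bigr\},\\
\V_d(f)&=\sup_R\Bigl\{\E_Rf(X_1+\dots+X_d)-D(R\|\mu_0^{\otimes d})+\frac d2D(R_1\|\mu_0)\Bigr\}.
\end{align*}
Here $R$ ranges over exchangeable laws of $d$ pairs $(X_i,X_i')$, of finite relative entropy, whose one-pair marginal $R_1$ is invariant under exchanging the coordinates. Thus $\V_d$ involves only one player.

\begin{thm}\label{thm:free}
For every $B$ there are numbers $\varepsilon_d(B)\to0$, $d\to\infty$, such that in Model $M_d$, for every $G$, every $\mu_0$ and every measurable $f:\R\to[-B,B]$,
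$$\left|\frac1n\log\E\exp\Bigl\{\sum_vf(s_v)\Bigr\}-\V_G(f)\right|\le\varepsilon_d(B).$$
For the round-robin schedule $G=K_{d+1}$, the same holds with $\V_d(f)$ in place of $\V_G(f)$.
\end{thm}

No moment or continuity assumption is made, and $\mu_0$ and $f$ may depend on $n$. In particular, $f(s)=\theta\one\{s>x\}$ gives the exponential order of the moment generating function of the number of scores above $x$, uniformly in $x$.

Our last result concerns the extreme scores themselves.

\begin{thm}\label{thm:max}
In Model $M_d$, fix a law $\mu_0$ with bounded, nonconstant rewards. Fix $x\in\R$, with $x>0$ if $\rho=-1$. Along every sequence of simple $d$-regular schedules with $d\to\infty$, and for all integers $0\le j=o(n)$,
$$\frac1n\log\mP\bigl(s^\star_{(n-j)}\le x\bigr)\longrightarrow\Lambda_\rho(x).$$
\end{thm}

The degree may grow arbitrarily slowly with $n$, and the schedule need not be connected. At the two endpoints,
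$$e^{\Lambda_{-1}(x)}=\min_\tau e^{\tau^2/2}\Phi(x-\tau),\qquad e^{\Lambda_1(x)}=\max_\tau e^{-\tau^2/2}\Phi(x+\tau).$$
The case of complete $G$ and $X_{uv}=X_{vu}\in\{0,1\}$ is the formula of \cite{RS}.

\section{Numerics}

The table lists the base $e^{\Lambda_\rho(x)}$ obtained from \eqref{eq:tau}. Its middle row is also the value for independent scores.
\begin{center}
\begin{tabular}{l|cccc}
 &$x=0$&$x=0.5$&$x=1$&$x=2$\\\hline
$\rho=-1$&--&0.488&0.783&0.976\\
$\rho=0$&0.500&0.691&0.841&0.977\\
$\rho=1$&0.610&0.755&0.868&0.979
\end{tabular}
\end{center}
The rows merge as $x$ grows, in agreement with the common Poisson limit. For constant-sum matches and $x=\sqrt{2/\pi}$, the base is exactly $\frac12e^{1/\pi}$.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here and in Appendices A--C, the positive constants $c,C$ depend only on $B$ and $K$.

\emph{Reductions.} Both terms in \eqref{eq:main} are within $B$ of $F(0)$, so we may assume that $\delta$ is small. We add matches with a single possible result and replace each $w_e$ by $w_e+1/n$. After adjusting $K$ and $\delta$, we may thus assume that $G$ is complete and $w_e\ge1/n$. By mollification, we may assume that $F$ is continuously differentiable.

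We may also assume that each result takes finitely many values, all with positive probability. To see this, replace the $f_v$ by their conditional expectations given increasingly fine finite partitions of the outcome spaces, chosen so that these converge to $f_v$ in $L^1$. Jensen's inequality preserves Condition $(K,\delta)$, and the first term in \eqref{eq:main} converges. In the second term, only families with $\I(Q)\le2Bn$ matter. Since $D(Q_v\|\mu_v)\le\I(Q)$, their densities are uniformly integrable, so this term converges too. Finally, passing to the finite quotient does not increase \eqref{eq:I}, and every family on the quotient lifts with the same value of \eqref{eq:I}.

\emph{Regular laws.} Let $\|\cdot\|$ be the norm of $L^2(\mu_e)$. Call a probability density $p$ with respect to $\mu_e$ \emph{regular} if
$$c\le p\le C,\qquad\|p-1\|^2\le Cw_e .$$
Mixtures of regular densities are regular. So is the normalized product of two of them, with new constants. If $\psi$ has oscillation at most $C$ and variance at most $Cw_e$, then the normalization of $e^\psi$ is regular.

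A law of several results is \emph{regular} if the conditional density of each result given all the others is regular. Given an ordering of $E$, it is \emph{sequentially regular} if the conditional density of each result given the earlier ones is regular. Regularity implies sequential regularity, and both properties pass to marginals.

\emph{A sequential tournament.} Fix a consistent family $Q$ of regular laws and an ordering of $E$. Put $\nu=\bigotimes_eQ_e$, and let $q_v$ be the $\nu$-density of $Q_v$. Let $a_{v,e}$ be the conditional density of $\xi_e$ with respect to $Q_e$, under $Q_v$, given the earlier matches of $v$. For $e=uv$, put
\begin{equation}\label{eq:z}
z_e=\int a_{u,e}a_{v,e}\,dQ_e=1+\int(a_{u,e}-1)(a_{v,e}-1)\,dQ_e=1+O(w_e).
\end{equation}
Play the matches in order, drawing $\xi_e$ with $Q_e$-density $a_{u,e}a_{v,e}/z_e$. The resulting law $\widehat P$ is sequentially regular. Since $q_v=\prod_{e\in E(v)}a_{v,e}$,
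\begin{equation}\label{eq:id}
\frac{d\widehat P}{d\nu}=\frac{\prod_vq_v}{\prod_ez_e}.
\end{equation}

For a law $P$ of the tournament and $e=uv$, consider the joint law under $P$ of $\xi_{E(u)\setminus e}$ and $\xi_{E(v)\setminus e}$. Let $\eta_e$ be its total variation distance from the product of the corresponding marginals of $Q_u$ and $Q_v$. Set
$$\eta(P,Q)=\frac1n\sum_ew_e\eta_e .$$
Lemma~\ref{lem:eta} in Appendix A shows that, for sequentially regular $P$,
\begin{equation}\label{eq:eta}
\frac1n\sum_e|\E_P\log z_e|+\E_P|\bar f-\bar f_Q|^2\le C\bigl(\eta(P,Q)+\sqrt\delta\bigr).
\end{equation}
We need two ways of making $\eta$ small.

\begin{pro}\label{pro:pin}
Let $P$ be regular and $0<\varepsilon\le1/2$. For $U\subset V$ and a value $y$ of $\xi_{E(U)}$, obtain $P^y$ by conditioning $P$ on $y$ and then replacing $\xi_{E(U)}$ by an independent sample from $\mu$. Let $Q^y$ be the family of marginals of $P^y$. There is a set $U$ with $|U|\le\varepsilon n$ such that, with $y$ drawn from $P$,
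$$\E_y\,\eta(P^y,Q^y)\le C\sqrt{\delta/\varepsilon}.$$
\end{pro}
\noindent\emph{Proof.} Appendix B.

\begin{pro}\label{pro:chaos}
For every consistent family $Q$ of regular laws, there is an ordering of $E$ for which $\eta(\widehat P,Q)\le C\delta^{1/4}$.
\end{pro}
\noindent\emph{Proof.} Appendix C.

\medskip
\emph{Upper bound.} Put $Z=\E e^{nF(\bar f)}$ and $P=Z^{-1}e^{nF(\bar f)}\mu$, so that
$$\log Z=n\E_PF(\bar f)-D(P\|\mu).$$
As a function of $\xi_e$, the exponent $nF(\bar f)$ has oscillation at most $4B$ and variance at most $4B^2w_e$. Hence $P$ is regular. Apply Proposition~\ref{pro:pin}; the laws $P^y$ are also regular.

Replace the results in $E(U)$ by fresh samples, one at a time. By regularity and the Cauchy--Schwarz inequality, replacing $\xi_e$ changes the mean of $nF(\bar f)$ by at most $Cw_e$. Together with the chain rule for entropy, this gives
$$\log Z\le\E_y\bigl[n\E_{P^y}F(\bar f)-D(P^y\|\mu)\bigr]+C\varepsilon n .$$
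Construct $\widehat P$ from $Q^y$, using any ordering. By \eqref{eq:id},
$$0\le D(P^y\|\widehat P)=D(P^y\|\mu)-\I(Q^y)+\sum_e\E_{P^y}\log z_e .$$
Now \eqref{eq:eta} and Proposition~\ref{pro:pin} yield
$$\frac1n\log Z\le\E_y\Bigl[F(\bar f_{Q^y})-\frac{\I(Q^y)}n\Bigr]+C\varepsilon+C(\delta/\varepsilon)^{1/4}.$$
The choice $\varepsilon=\delta^{1/5}$ proves the upper bound.

\emph{Lower bound.} Let $Q$ attain the supremum in \eqref{eq:main}, and put $\beta=\nabla F(\bar f_Q)$. By Lemma~\ref{lem:max}, the laws $Q_v$ are regular, and
$$\sum_v\log q_v+\sum_e\log\frac{dQ_e}{d\mu_e}=n\langle\beta,\bar f\rangle+\text{constant}.$$
This identity remains valid when each term is averaged under its own law $Q_v$ or $Q_e$, because the terms that cancel in \eqref{eq:BP} each involve a single match. The constant is therefore $\I(Q)-n\langle\beta,\bar f_Q\rangle$. Take $\widehat P$ from Proposition~\ref{pro:chaos}. By \eqref{eq:id},
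$$D(\widehat P\|\mu)=\I(Q)+n\langle\beta,\E_{\widehat P}\bar f-\bar f_Q\rangle-\sum_e\E_{\widehat P}\log z_e .$$
Jensen's inequality gives $\log Z\ge n\E_{\widehat P}F(\bar f)-D(\widehat P\|\mu)$. By \eqref{eq:eta}, this is at least $nF(\bar f_Q)-\I(Q)-Cn\delta^{1/8}$.
\end{proof}

For positive functions $h_v$ of $\xi_{E(v)}$ and positive probability densities $m_{v,e}$ with respect to $\mu_e$, write
\begin{equation}\label{eq:B}
\B_h(m)=\sum_v\log\E\Bigl[h_v\prod_{e\in E(v)}m_{v,e}\Bigr]-\sum_{e=uv}\log\E[m_{u,e}m_{v,e}].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Assume $B\ge1$. We allow $f$ to be any symmetric function of a player's $d$ results, each viewed from that player's side, with $|f|\le B$. The definitions of $\V_G$ and $\V_d$ extend to such $f$. As above, we may assume that $\mu_0$ has finite support, now using partitions invariant under exchanging the players.

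Put $h=e^f$, let $h_v$ be its value on the record of $v$, and write $Z(h)=\E\prod_vh_v$. Let $T_\varepsilon h$ be the mean of $h$ after each argument has been resampled from $\mu_0$, independently with probability $\varepsilon$.

\begin{pro}\label{pro:smooth}
For each integer $L\ge1$, there is $\varepsilon\in[4^{-L},2^{-L}]$ such that replacing $f$ by $\log T_\varepsilon h$ changes each of $n^{-1}\log Z$, $\V_G$ and $\V_d$ by at most $\omega_B(L)$. Here $\omega_B(L)$ depends only on $B$ and $L$, and tends to $0$ as $L\to\infty$.
\end{pro}
\noindent\emph{Proof.} Appendix D.

\medskip
Write $\tilde h=T_\varepsilon h$. Fix all its arguments but one, and condition on which of the fixed arguments are resampled. If there are $k$ of these, then $h$ is a symmetric function of $k+1$ independent, identically distributed variables. Its conditional mean given one of them has variance at most $e^{2B}/(k+1)$. Since $k$ is binomial, $\E(k+1)^{-1}\le1/(\varepsilon d)$. Thus $B^{-1}\log\tilde h$ satisfies Condition $(K,K/d)$ with $K=4^Le^{4B}$ and $w_e=K/d$. Apply Theorem~\ref{thm:main} with $F(y)=By$, and let $d\to\infty$ and then $L\to\infty$. This proves the first assertion.

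For the second, let $G=K_{d+1}$. It is enough to show that
\begin{equation}\label{eq:hom}
0\le\V_G(\log\tilde h)-\V_d(\log\tilde h)\le C/d,
\end{equation}
where $C$ depends on $B$ and $L$. The left inequality follows by giving every player the same law.

For the right inequality, take a maximizer $Q$ and the densities of Lemma~\ref{lem:max}. Write $m_{u\to v}$ for $m_{v,uv}$, viewed from the side of $v$. Equation \eqref{eq:msg} has the form
$$m_{u\to v}=\Psi\Bigl(\bigotimes_{t\ne u,v}m_{t\to u}\mu_0\Bigr),$$
where $\Psi$ is invariant under permutations of the factors. The variance bound for $\tilde h$ gives $\|\Psi(\lambda)-\Psi(\lambda')\|\le Cd^{-1/2}d_{\rm TV}(\lambda,\lambda')$.

The products defining $m_{u\to v}$ and $m_{u\to v'}$ differ in one regular factor, so $\|m_{u\to v}-m_{u\to v'}\|\le C/d$. Consequently, corresponding factors in the products defining $m_{u\to v}$ and $m_{v\to u}$ differ by at most $C/d$. By subadditivity of squared Hellinger distance, these products are within $Cd^{-1/2}$ in total variation. Hence $\|m_{u\to v}-m_{v\to u}\|\le C/d$.

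All the densities $m_{u\to v}$ are therefore within $C/d$ of one another. By \eqref{eq:BP}, so are the densities of the $Q_e$, viewed from either end. Let $R$ be the average of the $Q_v$ over players and permutations of their matches. It is admissible for $\V_d$, and convexity gives $\sum_vD(Q_v\|\mu_v)\ge nD(R\|\mu_0^{\otimes d})$. Also,
$$\sum_eD(Q_e\|\mu_0)=\frac{nd}2D(R_1\|\mu_0)+\sum_eD(Q_e\|R_1),$$
and each term in the last sum is at most $C/d^2$. This proves \eqref{eq:hom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $Y_{vu}$ be the standardized rewards, so that $s_v^\star=d^{-1/2}\sum_{u\sim v}Y_{vu}$. Fix $\eta>0$ and $B\ge1$. Choose a smooth nonincreasing function $h$ equal to $1$ on $(-\infty,x]$ and to $e^{-B}$ on $[x+\eta,\infty)$. Then
$$\mP(s^\star_{(n-j)}\le x)\le e^{Bj}\,\E\prod_vh(s_v^\star).$$
Round the $Y_{vu}$ to multiples of $1/d$. This changes each normalized score by $O(d^{-1/2})$, and the first two moments of the rewards by $O(1/d)$. Theorem~\ref{thm:main} applies with $w_e=O(1/d)$. Substituting \eqref{eq:BP} into its supremum gives
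$$\frac1n\log\E\prod_vh(s_v^\star)=\frac1n\B_h(m)+o(1),$$
with regular densities $m_{v,e}$ that satisfy \eqref{eq:msg}.

Under $\bigotimes_{e\in E(v)}m_{v,e}\mu_e$, the score $s_v^\star$ has a bounded mean $b_v$ and variance $1+O(d^{-1/2})$. By the Berry--Esseen theorem, the means of $h(s_v^\star)$ and $h'(s_v^\star)$ are within $O(d^{-1/2})$ of those for $b_v+\N$. This remains true if one summand is omitted. Put
$$g(b)=\log\E h(b+\N),\qquad t_v=g'(b_v).$$
Taylor's formula in \eqref{eq:msg} gives $m_{v,uv}=1+t_uY_{uv}/\sqrt d+O(1/d)$. It follows that
$$b_v=\frac\rho d\sum_{u\sim v}t_u+O(d^{-1/2}),\qquad
\E[m_{u,uv}m_{v,uv}]=1+\frac{\rho t_ut_v}d+O(d^{-3/2}),$$
and hence
$$\frac1n\B_h(m)=\frac1n\sum_v\Bigl(g(b_v)-\frac{b_vt_v}2\Bigr)+o(1).$$

The number $g'(b)$ is the mean of a law whose density with respect to the standard normal law is at most $e^B$. Thus $|t_v|\le\sqrt{2B}$, and $|b_v+t_v|\le3\sqrt B$ for large $d$. Let $\tau=\tau_\rho(x+\eta)$. The tangent to the concave function $b\mapsto\log\Phi(x+\eta-b)$ at $-\rho\tau$ is
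$$l(b)=\log\Phi(x+\eta+\rho\tau)-\tau(b+\rho\tau).$$
Therefore $g(b)\le\log(e^{l(b)}+e^{-B})\le l(b)+\epsilon_B$ for $|b|\le3\sqrt B+\tau$, where $\epsilon_B\to0$ as $B\to\infty$.

The function $g(b)+b^2/2$ is a logarithmic Laplace transform, so $g''\ge-1$. Consequently $g(b_v+t_v+\tau)\ge g(b_v)+(t_v^2-\tau^2)/2$, and
$$g(b_v)-\frac{b_vt_v}2\le l(b_v+t_v+\tau)+\frac{\tau^2}2-\frac{t_v(t_v+b_v)}2+\epsilon_B .$$
Let $\bar t$ be the average of the $t_v$, and let $A_G$ be the adjacency matrix. The matrix $I+\rho A_G/d$ is positive semidefinite and has eigenvalue $1+\rho$ on constant vectors. Up to $o(1)$, the average of $t_v+b_v$ thus equals $(1+\rho)\bar t$, and the average of $t_v(t_v+b_v)$ is at least $(1+\rho)\bar t^{\,2}$. Averaging the last display gives
$$\frac1n\B_h(m)\le\Lambda_\rho(x+\eta)-\frac{1+\rho}2(\bar t+\tau)^2+\epsilon_B+o(1).$$
Let $d\to\infty$, then $B\to\infty$, and then $\eta\to0$. This proves the upper bound. The lower bound for every $j$ follows from the next proposition, proved in Appendix E.
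\end{proof}

\begin{pro}\label{pro:hard}
Under the assumptions of Theorem~\ref{thm:max},
$$\liminf\frac1n\log\mP(s^\star_{(n)}\le x)\ge\Lambda_\rho(x).$$
\end{pro}

\appendix
\section{Auxiliary Results}

\begin{result}[Finner \cite{Finner}]\label{res:F}
If each $g_v\ge0$ is a function of $\xi_{E(v)}$, then $\E\prod_vg_v\le\prod_v(\E g_v^2)^{1/2}$.
\end{result}
Combined with Hoeffding's lemma, this shows that a sum of $[0,1]$-valued functions of the records of $k$ distinct players deviates from its mean by more than $t$ with probability at most $2e^{-t^2/k}$.

\begin{result}[Local lemma, {\cite[Chapter 5]{AS}}]\label{res:L}
Suppose that each of $n$ events has probability at most $p$ and is mutually independent of all but at most $k$ of the others. If $ep(k+1)\le1$, then with probability at least $(1-ep)^n$ none of them occurs.
\end{result}

We also use the orthogonal (Hoeffding) decomposition $g=\sum_Sg^S$ of a function on a product space. It satisfies $\E[g\mid\xi_A]=\sum_{S\subset A}g^S$.

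\begin{lem}\label{lem:reg}
Let $\nu$ be a product of regular laws and let $A\subset E(v)$. If $p,q$ are the $\nu$-densities of two sequentially regular laws of $\xi_A$, then
$$\E_\nu(p/q)^2\le C,\qquad\E_\nu[p\log p]\le C\sum_{e\in A}w_e .$$
\end{lem}
\begin{proof}
Factor $p$ and $q$ into conditional densities $p_e,q_e$. These are bounded above and below, so
$$(p_e/q_e)^2\le1+2(p_e-q_e)+C(p_e-1)^2+C(q_e-1)^2 .$$
The integral over $\xi_e$ is at most $1+Cw_e$. Integrating in reverse order gives the first bound. The second follows from the chain rule, since relative entropy is at most the chi-square divergence.
\end{proof}

\begin{lem}\label{lem:eta}
In the setting of the proof of Theorem~\ref{thm:main}, inequality \eqref{eq:eta} holds.
\end{lem}
\begin{proof}
Fix $e=uv$. The variable $z_e-1$ depends only on the two records with $e$ removed. It has mean zero when these are drawn independently from $Q_u$ and $Q_v$, since $a_{u,e}$ and $a_{v,e}$ average to $1$. By \eqref{eq:z}, $|\E_P\log z_e|\le Cw_e(\eta_e+w_e)$.

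Next replace $f_u$ and $f_v$ by their $\mu_e$-averages over $\xi_e$. By Lemma~\ref{lem:reg} and the Cauchy--Schwarz inequality, this changes each by at most $C\sqrt{w_e}$ in $L^1$, both under $P$ and under $Q_u$ or $Q_v$. Hence
$$\bigl|\E_P\langle f_u-\E_{Q_u}f_u,\ f_v-\E_{Q_v}f_v\rangle\bigr|\le C(\eta_e+\sqrt{w_e}).$$
Sum over pairs and use $1/n\le w_e\le\delta$. The diagonal terms contribute at most $4/n$ to $\E_P|\bar f-\bar f_Q|^2$.
\end{proof}

The equations in the next lemma are the belief propagation equations of \cite{YFW}.

\begin{lem}\label{lem:max}
Suppose that the outcome spaces are finite and $F$ is continuously differentiable. Let $Q$ attain the supremum in \eqref{eq:main}, and put $h_v=\exp\langle\nabla F(\bar f_Q),f_v\rangle$. There are regular densities $m_{v,e}$ such that, for $e=uv$,
\begin{gather}
Q_v\propto h_v\prod_{e'\in E(v)}m_{v,e'}\,\mu_v,\qquad Q_e\propto m_{u,e}m_{v,e}\,\mu_e,\label{eq:BP}\\
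m_{v,e}\propto\E\Bigl[h_u\prod_{e'\in E(u)\setminus e}m_{u,e'}\Bigm|\xi_e\Bigr].\label{eq:msg}
\end{gather}
In particular, each $Q_v$ is regular.
\end{lem}
\begin{proof}
A maximizer exists by compactness. Suppose that $Q_e(a)=0$. In both $Q_u$ and $Q_v$, replace $\xi_e$ by $a$ with probability $t$. The first sum in \eqref{eq:I} does not increase, the second changes by $t\log t+O(t)$, and $F$ changes by $O(t)$. For small $t$ this contradicts maximality. So each $Q_e$ has full support. Mixing $Q_v$ with $\bigotimes_{e\in E(v)}Q_e$ shows in the same way that $Q_v$ has full support.

We may therefore use Lagrange multipliers $\log m_{v,e}$ for the linear constraints that $Q_v$ has marginal $Q_e$. Differentiation in $Q_v$ and $Q_e$ gives \eqref{eq:BP}. Comparing the marginal of $Q_u$ with $Q_e$ gives \eqref{eq:msg}. Thus $m_{v,e}$ is a mixture of normalized versions of $h_u$, regarded as a function of $\xi_e$ with the other results fixed. Each of these is regular.
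\end{proof}

\section{Proof of Proposition~\ref{pro:pin}}

Let $J(U)$ be the relative entropy of the law of $\xi_{E(U)}$ under $P$ with respect to its law under $\mu$. Regularity and the chain rule give $0\le J(U\cup v)-J(U)\le C$.

Let $e=uv$ with $u,v\notin U$. Let $A$ and $A'$ be the sets of matches of $u$ and of $v$ outside $E(U)\cup\{e\}$. For a set $S$ of matches, let $k(S)$ be the conditional relative entropy of $\xi_S$ given $\xi_{E(U)}$, with respect to $\mu$. The conditional mutual information $I_e$ of $\xi_A$ and $\xi_{A'}$, given $\xi_{E(U)}$, satisfies
\begin{align*}
I_e&\le k(A\cup A'\cup e)-k(A)-k(A'\cup e)\\
&\le J(U\cup\{u,v\})-J(U\cup u)-J(U\cup v)+J(U)+Cw_e,
\end{align*}
because $k(A\cup e)-k(A)\le Cw_e$.

Let $j_i$ be the average of $J$ over sets of size $i$, and put $r=\lceil\varepsilon n\rceil$. The second differences $j_{i+2}-2j_{i+1}+j_i$, $0\le i<r$, telescope to a sum at most $C$. One of them is thus at most $C/r$. For some $U$ with $|U|<r$, we obtain
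$$\sum_{e\notin E(U)}I_e\le Cn^2/r+Cn\le Cn/\varepsilon .$$
Under $P^y$, the results in $E(U)$ are independent of one another and of all other results. Hence $\eta_e=0$ for $e\in E(U)$, and Pinsker's inequality gives $\E_y\eta_e^2\le I_e$ for the other matches. The Cauchy--Schwarz inequality and $\sum_ew_e^2\le K\delta n$ finish the proof.\qed

\section{Proof of Proposition~\ref{pro:chaos}}

Fix an ordering $e_1,\dots,e_{|E|}$. Unmarked expectations over results are taken under $\widehat P$. For $U\subset V$, let $\F_i(U)$ be generated by the results in $E(U)\cap\{e_1,\dots,e_i\}$, and let $p_{U,i}$ be their $\nu$-density under $\widehat P$. For $A\subset E(v)$ put $q_{v,A}=\E_\nu[q_v\mid\xi_A]$, and write $q_{v,i}$ when $A=E(v)\cap\{e_1,\dots,e_i\}$. Define
$$H_i(U)=\E\log\frac{p_{U,i}}{\prod_{u\in U}q_{u,i}},\qquad H_0(U)=0 .$$

\emph{One match.} Let $e=e_i=uv$. If $e$ does not meet $U$, then $H_i(U)=H_{i-1}(U)$. If both ends lie in $U$, the increment is $-\E\log z_e\le Cw_e$.

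Suppose that $u\in U$ and $v\notin U$, and write $\F=\F_{i-1}(U)$. Given $\F$, the result $\xi_e$ has density $a_{u,e}\E[a_{v,e}/z_e\mid\F]$. The increment is the mean relative entropy of this density with respect to $a_{u,e}$. The chi-square bound and \eqref{eq:z} give
\begin{equation}\label{eq:inc}
H_i(U)-H_{i-1}(U)\le C\,\E\bigl\|\E[a_{v,e}\mid\F]-1\bigr\|^2+Cw_e^2 .
\end{equation}

Let $A$ be the set of earlier matches between $v$ and $U$. Put $a^A=q_{v,A\cup e}/q_{v,A}$, which is the mean of $a_{v,e}$ under $Q_v(\cdot\mid\xi_A)$. Let $\Delta$ be the mean relative entropy of the earlier record of $v$ under $\widehat P(\cdot\mid\F)$ with respect to its law under $Q_v(\cdot\mid\xi_A)$. Since $\|a_{v,e}-1\|^2\le Cw_e$ for every past, Pinsker's inequality gives
\begin{equation}\label{eq:pins}
\E\bigl\|\E[a_{v,e}\mid\F]-a^A\bigr\|^2\le Cw_e\Delta .
\end{equation}
The chain rule gives
\begin{equation}\label{eq:Delta}
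\Delta=H_{i-1}(U\cup v)-H_{i-1}(U)+\E\log q_{v,A}.
\end{equation}
If $p_A$ is the $\nu$-density of $\xi_A$ under $\widehat P$, then Lemma~\ref{lem:reg} bounds the last term:
$$\E\log q_{v,A}\le\E\log p_A\le C\sum_{u'\in U}w_{u'v}.$$

It remains to estimate $a^A-1$. Decompose $q_v$ orthogonally under $\nu$, and put $c_S=\E_\nu(q_v^{S\cup e})^2$ for $S\subset E(v)\setminus e$. Then $c_\emptyset=0$, because $Q_v$ has marginal $Q_e$. Regularity and Lemma~\ref{lem:reg} give
\begin{equation}\label{eq:cS}
\sum_Sc_S=\E_\nu(q_v-q_{v,E(v)\setminus e})^2\le Cw_e .
\end{equation}
Let $\Gamma_{v,e}(U)$ be the sum of $c_S$ over those $S$ in which every opponent of $v$ belongs to $U$. Using Lemma~\ref{lem:reg} again,
\begin{align}
\E\|a^A-1\|^2&\le C\sqrt{w_e}\;\E_\nu\Bigl[\frac{p_A}{q_{v,A}}\,\|q_{v,A\cup e}-q_{v,A}\|\Bigr]\nonumber\\
&\le C\sqrt{w_e\Gamma_{v,e}(U)}.\label{eq:aA}
\end{align}

Put $w_{vv}=0$. Summing over the two orderings $(u,v)$ of the ends of $e$, define
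$$r_e(U)=\sum_{(u,v)}\one\{u\in U\}\Bigl(w_e\one\{v\in U\}+w_e\sum_{u'\in U}w_{u'v}+\sqrt{w_e\Gamma_{v,e}(U)}\Bigr).$$
This is nondecreasing in $U$. By \eqref{eq:inc}--\eqref{eq:aA}, there is a constant $C_0$ such that, whenever $e=e_i=uv$ meets $U$,
\begin{equation}\label{eq:hier}
H_i(U)\le(1-C_0w_e)H_{i-1}(U)+C_0w_eH_{i-1}(U\cup\{u,v\})+Cr_e(U).
\end{equation}

\emph{Iteration.} We may assume $C_0\delta\le1$. Declare each edge open independently with probability $C_0w_e$. Start with a pair $\{o,o'\}$ and inspect the edges in reverse order. Whenever an open edge meets the current set, add its ends to the set. Let $U_{oo'}$ be the final set. Iterating \eqref{eq:hier} gives
\begin{equation}\label{eq:perc}
H_{|E|}(\{o,o'\})\le C\sum_e\E\,r_e(U_{oo'}),
\end{equation}
where the expectation is over the open edges.

Now choose the ordering uniformly at random, and consider the measure $\pi=\sum_{oo'\in E}w_{oo'}\mathcal L(U_{oo'})$ on subsets $U$ of $V$. We claim that
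\begin{equation}\label{eq:pi}
\pi(u\in U)\le C,\qquad\pi(u,u'\in U)\le C\delta\quad(u\ne u').
\end{equation}
Put $W=(w_{uv})$ and $M=e^{C_0W}$. The edges that enlarge the set form two trees, rooted at $o$ and $o'$, whose paths from the roots are open and decreasing in the ordering. A given path of length $k$ is decreasing with probability $1/k!$, and the events of being open and decreasing are independent for edge-disjoint paths. So $u$ is reached from $o$ with probability at most $M_{ou}$. The row sums of $M$ are at most $e^{C_0K}$, which proves the first bound.

If both $u$ and $u'$ are reached, then either there are disjoint paths from the two roots, or there are three edge-disjoint paths joining a branch point to one root, to $u$ and to $u'$. Paths of length zero are allowed. Therefore
$$\pi(u,u'\in U)\le(MWM)_{uu'}+Ke^{C_0K}(M^2)_{uu'}\le C\delta,$$
since $(W^k)_{uu'}\le\delta K^{k-1}$ for $k\ge1$. This proves \eqref{eq:pi}.

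Every nonempty $S\subset E(v)\setminus e$ involves an opponent other than $u$. Thus \eqref{eq:cS} and \eqref{eq:pi} give $\int\one\{u\in U\}\Gamma_{v,e}(U)\,d\pi\le C\delta w_e$. By the Cauchy--Schwarz inequality and \eqref{eq:pi}, $\int r_e\,d\pi\le Cw_e\sqrt\delta$. It follows from \eqref{eq:perc} that, for some ordering,
$$\sum_{e=uv}w_eH_{|E|}(\{u,v\})\le Cn\sqrt\delta .$$

Finally, $q_uq_v\nu$ is a probability measure, because the two records share only $e=uv$ and $\E_\nu[q_u\mid\xi_e]=1$. The quantity $H_{|E|}(\{u,v\})$ is the relative entropy of the two records with respect to this measure. As in \eqref{eq:z}, integrating out $\xi_e$ from $q_uq_v$ leaves $q_{u,E(u)\setminus e}\,q_{v,E(v)\setminus e}\,(1+O(w_e))$. Pinsker's inequality gives $\eta_e\le H_{|E|}(\{u,v\})^{1/2}+Cw_e$. One more application of the Cauchy--Schwarz inequality gives $\eta(\widehat P,Q)\le C\delta^{1/4}$.\qed

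\section{Proof of Proposition~\ref{pro:smooth}}

Constants in this appendix depend only on $B$.

\emph{The Laplace transform.} Let $(f_v)$ and $(f_v')$ be families of real functions of the records, bounded by $B'$. For every $t>0$,
\begin{equation}\label{eq:stab}
\bigl|\log\E e^{\sum f_v}-\log\E e^{\sum f_v'}\bigr|\le\frac{2B'n}t+e^{4tB'}\sum_v\E|f_v-f_v'|.
\end{equation}
Indeed, put $g_v=|f_v-f_v'|$. By Jensen's inequality, the left side is at most $\E_P\sum g_v$, where $P$ is one of the two tilted laws, and $D(P\|\mu)\le2B'n$. The entropy inequality and Result~\ref{res:F} give $t\,\E_P\sum g_v\le2B'n+\frac12\sum\log\E e^{2tg_v}$, which implies \eqref{eq:stab}.

Let $\alpha_k=\sum_{|S|=k}\E(h^S)^2$, so that $\sum\alpha_k\le e^{2B}$. For each $k\ge1$, the sum of $\min\{\varepsilon k,1/(\varepsilon k)\}$ over all integer powers $\varepsilon$ of $2$ is at most $4$. Hence some $\varepsilon\in[4^{-L},2^{-L}]$ satisfies
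$$\sum_{k\ge1}\alpha_k\min\{\varepsilon k,1/(\varepsilon k)\}\le C/L .$$

Mark each match independently with probability $\varepsilon$, and give the players independent uniform labels in $[0,1]$. Let $h_v'$ be the average of $h_v$ over its marked matches. Let $h_v''$ be its average over the marked matches against players with higher labels.

The maps taking $h_v$ to $T_\varepsilon h_v$, $h_v'$ and $h_v''$ multiply a Hoeffding component of order $k$ by numbers in $[0,1]$. Their means are $(1-\varepsilon)^k$, $(1-\varepsilon)^k$ and $\int_0^1(1-\varepsilon s)^kds$. All three means lie between $1-\varepsilon k$ and $1/(\varepsilon k)$. The mean square difference of any two multipliers is therefore at most $2\min\{\varepsilon k,1/(\varepsilon k)\}$. We can fix marks and labels for which
$$\sum_v\bigl(\E(T_\varepsilon h_v-h_v')^2+\E(h_v'-h_v'')^2\bigr)\le Cn/L .$$
We also have the exact identity
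$$\E\prod_vh_v'\frac{h_v}{h_v''}=\E\prod_vh_v'.$$
To prove it, take the players in decreasing order of label, and integrate out each player's marked matches against higher labels. The ratios disappear one by one.

Apply \eqref{eq:stab} to compare $h_v$ with $h_v'h_v/h_v''$, and $h_v'$ with $T_\varepsilon h_v$. We obtain
$$n^{-1}|\log Z(h)-\log Z(T_\varepsilon h)|\le\inf_{t>0}C\bigl(t^{-1}+e^{Ct}L^{-1/2}\bigr),$$
which tends to $0$ as $L\to\infty$.

\emph{The variational values.} Write $D(Q_e\|\mu_e)=\sup_{r_e}\E_{Q_e}\log r_e$, where $r_e$ ranges over positive probability densities. For fixed $r=(r_e)$, maximization over $Q$ is a finite-dimensional concave problem with linear consistency constraints. Lagrange duality gives its value as
$$\inf_g\sum_v\log\E\Bigl[h_v\prod_{e\in E(v)}r_e^{1/2}\exp(\pm g_e)\Bigr],$$
with opposite signs at the two ends of each match. Normalizing the factors gives, in the notation \eqref{eq:B},
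\begin{equation}\label{eq:dual}
n\V_G(f)=\sup_r\ \inf\{\B_h(m):m_{u,e}m_{v,e}\propto r_e\text{ for all }e=uv\}.
\end{equation}
Put $\gamma(p,q)=-2\log\E\sqrt{pq}\ge0$. For $m$ as in \eqref{eq:dual},
$$\B_h(m)=\sum_v\log\E\Bigl[h_v\prod_{e\in E(v)}m_{v,e}\Bigr]+\sum_e\gamma(m_{u,e},m_{v,e})-\sum_e\gamma(r_e,1).$$
The first sum lies in $[-Bn,Bn]$. Compare with $m_{u,e}=m_{v,e}\propto\sqrt{r_e}$ in the infimum, and with $r=1$ in the supremum. This shows that each of the other two sums may be restricted to be at most $2Bn$. The same restrictions are valid for $T_\varepsilon h$.

If $s$ is the normalized geometric mean of two densities $p,q$, then H\"older's inequality gives $\E\sqrt{pq}\le(\E p^{3/4}q^{1/4})^{2/3}$. Thus $\E\sqrt{ps}\ge\E\sqrt{pq}$, and $\|\sqrt p-\sqrt s\|^2\le\gamma(p,q)$. The pairs $(m_{u,e},m_{v,e})$ and $(1,r_e)$ have the same normalized geometric mean. By the triangle inequality, the restricted families therefore satisfy
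$$\sum_v\sum_{e\in E(v)}\|\sqrt{m_{v,e}}-1\|^2\le Cn .$$
Now $\E[T_\varepsilon h_v\prod m_{v,e}]=\E[h_v\prod((1-\varepsilon)m_{v,e}+\varepsilon)]$. Squared Hellinger distance is convex and is subadditive over products. So the product laws with densities $\prod m_{v,e}$ and $\prod((1-\varepsilon)m_{v,e}+\varepsilon)$ are within $(\varepsilon\sum_{e\in E(v)}\|\sqrt{m_{v,e}}-1\|^2)^{1/2}$ in total variation. Hence $|\B_h(m)-\B_{T_\varepsilon h}(m)|\le Cn\sqrt\varepsilon$ on the restricted families, and $\V_G$ changes by at most $C\sqrt\varepsilon$.

Let $m^*$ denote $m$ with the players exchanged. The same duality gives
$$\V_d(f)=\sup_{r=r^*}\ \inf_{mm^*\propto r}\Bigl\{\log\E[h\,m^{\otimes d}]-\frac d2\log\E[mm^*]\Bigr\}.$$
The expression in braces is $\B_h/n$ with all densities equal to $m$. The preceding estimates apply to it unchanged.\qed

\section{Proof of Proposition~\ref{pro:hard}}

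Fix $0<\eta\le1$, small enough that $x'=x-2\eta$ is positive if $\rho=-1$. Let $\alpha>0$ be small compared with $\eta$. Constants $C$ in this appendix depend only on $\mu_0$. We first make high scores rare among the opponents of every player, and then remove the remaining ones.

\emph{A control for one player.} Let $h$ be smooth and nonincreasing, equal to $1$ on $(-\infty,x']$ and to $e^{-B}$ on $[x'+1/B,\infty)$. Put $g(b)=\log\E h(b+\N)$. As $B\to\infty$, $g$ and $g'$ converge locally uniformly to $\log\Phi(x'-b)$ and its derivative. By the strict monotonicity noted after \eqref{eq:tau}, there are solutions of $t=g'(\rho t)$ that tend to $-\tau_\rho(x')$. With $b=\rho t$, we have $g(b)-\rho t^2/2\to\Lambda_\rho(x')$.

Use the Doob--F\"ollmer drift \cite{Follmer}
$$\theta(s,y)=\partial_y\log\E h\bigl(y+b(1-s)+\sqrt{1-s}\,\N\bigr),$$
which is bounded and Lipschitz. Let $\zeta_0=0$ and $d\zeta_s=(b+\theta(s,\zeta_s))\,ds+d\mathsf W_s$, where $\mathsf W$ is Brownian motion. By It\^o's formula and Girsanov's theorem, this is Brownian motion with drift $b$, reweighted by $e^{-g(b)}h(\zeta_1)$. Consequently,
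$$\E\theta(s,\zeta_s)=t,\qquad\frac12\int_0^1\E\theta(s,\zeta_s)^2ds=\E\log h(\zeta_1)-g(b)\le-g(b),$$
and $\E(\zeta_1-x')_+^2\to0$ as $B\to\infty$.

For an integer $T$, put $\theta_k=\theta((k-1)/T,\cdot)$. With independent standard normal variables $\N_k$, define $\zeta^0=0$ and
$$t_k=\E\theta_k(\zeta^{k-1}),\qquad\zeta^k=\zeta^{k-1}+\frac{\theta_k(\zeta^{k-1})+\rho t_k}T+\frac{\N_k}{\sqrt T}.$$
Since $b=\rho\E\theta(s,\zeta_s)$, this is an Euler scheme for $\zeta$ with Lipschitz coefficients. It converges in $L^2$ by Gronwall's inequality. We can thus fix $B$, and then $T$, so that
\begin{equation}\label{eq:ctrl}
\frac1{2T}\sum_{k=1}^T\bigl(\E\theta_k(\zeta^{k-1})^2+\rho t_k^2\bigr)\le-\Lambda_\rho(x')+\alpha,\qquad\E(\zeta^T-x')_+^2<\alpha\eta^2 .
\end{equation}
All asymptotic notation below refers to $d\to\infty$ with these choices fixed.

\emph{The controlled tournament.} By Hoeffding's inequality and Result~\ref{res:L}, the matches can be divided into $T$ rounds so that every player has $d/T+O(d^{2/3})$ matches in each round. Let $N_k(v)$ be the set of opponents of $v$ in round $k$. Let $S_v^k$ be the contribution of the first $k$ rounds to $s_v^\star$.

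In round $k$, put $\vartheta_v=\theta_k(S_v^{k-1})$. Given the past, play its matches independently, tilting the law of match $uv$ by
$$\exp\bigl\{(\vartheta_uY_{uv}+\vartheta_vY_{vu})/\sqrt d\bigr\}.$$
Call the resulting tournament law $\widetilde P$. Under this tilt, $Y_{vu}$ has mean $(\vartheta_v+\rho\vartheta_u)/\sqrt d+O(1/d)$ and variance $1+o(1)$. The relative entropy of the match is
\begin{equation}\label{eq:cost}
\frac{\vartheta_u^2+\vartheta_v^2+2\rho\vartheta_u\vartheta_v}{2d}+O(d^{-3/2}).
\end{equation}

Call round $k$ \emph{good} if the following hold for every $v$:
\begin{enumerate}
\item[(i)] $|S_v^k-S_v^{k-1}|\le\log d$;
\item[(ii)] for every round $i$ and every real $y$, the number of $u\in N_i(v)$ with $S_u^k\le y$ is within $d^{3/4}$ of its conditional mean given the first $k-1$ rounds.
\end{enumerate}
Given the past, these requirements fail at a fixed $v$ with probability $\exp\{-\Omega(\log^2d)\}$. For (i), use Hoeffding's inequality. For (ii), use the consequence of Result~\ref{res:F} at the $O(d)$ points where the mean count crosses an integer, including left limits, and then use monotonicity. The requirements at $v$ share matches with those at $O(d^3)$ other players. By Result~\ref{res:L}, all rounds are good with $\widetilde P$-probability $e^{-o(n)}$.

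We claim that, on this event, the empirical law of $(S_u^k)_{u\in N_i(v)}$ converges weakly to the law of $\zeta^k$, with bounded fourth moments, uniformly in $v$, $i$ and the results. This is clear for $k=0$. If it holds for $k-1$, then the average of $\vartheta$ over $N_k(u)$ is $t_k+o(1)$ for every $u$. By the Berry--Esseen theorem, $S_u^k$ is conditionally asymptotically normal, with mean $S_u^{k-1}+(\vartheta_u+\rho t_k)/T$ and variance $1/T$. Requirement (ii) gives the weak convergence. By (i) and (ii), the empirical fourth moment exceeds its conditional mean by at most $O(d^{-1/4}\log^4d)$. That conditional mean is bounded, so the claim follows. Since $G$ is regular, averaging gives the same convergence for the empirical law over all players.

The variable $\log(d\widetilde P/d\mu)$ is the sum of the terms \eqref{eq:cost} and a martingale with $nd/2$ increments of size $O(d^{-1/2})$. When all rounds are good, the claim and \eqref{eq:ctrl} bound the former sum by $n(-\Lambda_\rho(x')+\alpha+o(1))$. By Azuma's inequality, the martingale exceeds $\alpha n$ with probability $e^{-\Omega(n)}$, which is negligible compared with $e^{-o(n)}$.

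Define the nonnegative integers
$$\kappa_v=\lceil(s_v^\star-x'-\eta)_+\rceil\le(s_v^\star-x')_+/\eta .$$
The claim and \eqref{eq:ctrl} now show that, for large $d$, the event
$$\mathcal E=\Bigl\{|s_v^\star|\le T\log d\ \text{ and }\ \sum_{u\sim v}\kappa_u^2\le\alpha d\ \text{ for all }v\Bigr\}$$
satisfies $\mu(\mathcal E)\ge\exp\{n(\Lambda_\rho(x')-3\alpha)\}$.

\emph{Removing the remaining high scores.} On $\mathcal E$, we have $\sum\kappa_v\le\sum\kappa_v^2\le\alpha n$. There are at most $\binom{n+\lfloor\alpha n\rfloor}{n}\le e^{C\sqrt\alpha\,n}$ such vectors $\kappa$. Fix one whose part $\mathcal E_\kappa$ of $\mathcal E$ has probability at least $\exp\{n(\Lambda_\rho(x')-C\sqrt\alpha)\}$.

Put $a=1/\E[-Y_{vu}\mid Y_{vu}<0]$, and modify the matches independently as follows. With probability $a\kappa_v/\sqrt d$, replace the result of $uv$ by a fresh result conditioned on $Y_{vu}<0$. With probability $a\kappa_u/\sqrt d$, do the same with the roles reversed. Otherwise keep the result. These probabilities are $o(1)$, since $\max\kappa_v=O(\log d)$.

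Starting from any point of $\mathcal E_\kappa$, the mean change in $s_v^\star$ is at most
$$-\kappa_v-\frac{a\kappa_vs_v^\star}{\sqrt d}+\frac Cd\sum_{u\sim v}\kappa_u\le-\kappa_v+C\alpha+o(1).$$
The change is a sum of independent terms of size $O(d^{-1/2})$, with total variance $O(d^{-1/2}\log d)$. By Bernstein's inequality, it exceeds $-\kappa_v+\eta$ with probability $\exp\{-\Omega(\sqrt d/\log d)\}$. Result~\ref{res:L} shows that, with probability $e^{-o(n)}$, all modified scores are at most $x'+2\eta=x$.

Let $\mu'$ be the image of $\mu$ under this modification, with $\kappa$ fixed, and put $\mathcal A=\{s^\star_{(n)}\le x\}$. We have proved that
$$\mu'(\mathcal A)\ge\exp\{n(\Lambda_\rho(x')-C\sqrt\alpha-o(1))\}.$$
The law $\mu'$ is a product. Its density on match $uv$ has mean $1$ and differs from $1$ by at most $C(\kappa_u+\kappa_v)/\sqrt d$. Hoeffding's lemma gives $\E_\mu(d\mu'/d\mu)^q\le e^{Cq^2\alpha n}$ for $q>1$. H\"older's inequality with $q=\alpha^{-1/2}$ yields
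$$\mu'(\mathcal A)\le\mu(\mathcal A)^{1-\sqrt\alpha}\,e^{C\sqrt\alpha\,n}.$$
Combine the two bounds on $\mu'(\mathcal A)$, and let $d\to\infty$, then $\alpha\to0$, and then $\eta\to0$. The continuity of $\Lambda_\rho$ completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{AS} Alon, N., Spencer, J. H. (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.
\bibitem{BCO} Bapst, V., Coja-Oghlan, A. (2015). Harnessing the Bethe free energy. arXiv:1504.03975.
\bibitem{Bollobas} Bollob\'as, B. (1980). The distribution of the maximum degree of a random graph. \emph{Discrete Math.} 32.
\bibitem{BC} Bordenave, C., Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163.
\bibitem{CD} Chatterjee, S., Dembo, A. (2016). Nonlinear large deviations. \emph{Adv. Math.} 299.
\bibitem{DMS} Dembo, A., Montanari, A., Sun, N. (2013). Factor models on locally tree-like graphs. \emph{Ann. Probab.} 41.
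\bibitem{DM} Doku-Amponsah, K., M\"orters, P. (2010). Large deviation principles for empirical measures of colored random graphs. \emph{Ann. Appl. Probab.} 20.
\bibitem{Finner} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\bibitem{Follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer.
\bibitem{Huber} Huber, P. J. (1963). A remark on a paper of Trawinski and David entitled ``Selection of the best treatment in a paired-comparison experiment''. \emph{Ann. Math. Statist.} 34.
\bibitem{IIM} Isaev, M., Iyer, T., McKay, B. D. (2020). Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. \emph{Electron. J. Combin.} 27, P1.26.
\bibitem{JKR} Jain, V., Koehler, F., Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{Proc. STOC}.
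\bibitem{Lacker} Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probab. Math. Phys.} 4.
\bibitem{LYZ} Lacker, D., Yeung, L. C., Zhou, F. (2024). Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882.
\bibitem{MacMahon} MacMahon, P. A. (1923). An American tournament treated by the calculus of symmetric functions. \emph{Quart. J. Pure Appl. Math.} 49.
\bibitem{M} Malinovsky, Y. (2026). Extreme score distributions in countable-outcome round-robin tournaments of equally strong players. arXiv:2601.15950.
\bibitem{MR} Malinovsky, Y., Rinott, Y. (2023). On tournaments and negative dependence. \emph{J. Appl. Probab.} 60.
\bibitem{MW} McKay, B. D., Wang, X. (1996). Asymptotic enumeration of tournaments with a given score sequence. \emph{J. Combin. Theory Ser. A} 73.
\bibitem{MWW} McKay, B. D., Wanless, I. M., Wormald, N. C. (2002). Asymptotic enumeration of graphs with a given upper bound on the maximum degree. \emph{Combin. Probab. Comput.} 11.
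\bibitem{Montanari} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.
\bibitem{RT} Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}.
\bibitem{RS} Riordan, O., Selby, A. (2000). The maximum degree of a random graph. \emph{Combin. Probab. Comput.} 9.
\bibitem{YFW} Yedidia, J. S., Freeman, W. T., Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory} 51.
\end{thebibliography}
\end{document}
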